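\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\widetilde O}
\newcommand{\dd}{\mathrm d}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quantum Log-Concave Sampling and Normalizing Constant Estimation:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f\colon\R^d\to\R$ be smooth and strongly convex, with condition number $\kappa$. Childs, Li, Liu, Wang, and Zhang bounded the quantum query complexity of sampling from $\rho\propto e^{-f}$ and of estimating $\int e^{-f}$. We give a short proof of both of their main theorems. It rests on one explicit bounded operator that costs $O(1)$ gradient queries, annihilates $\sqrt\rho$, and has singular value gap $\Omega(\kappa^{-1/2}d^{-1/4})$. The gap follows from integration by parts and the Cauchy--Schwarz inequality. No mixing theorem for Metropolis chains and no multilevel Monte Carlo method is needed. The argument also lowers the original bounds, to $\tO(\kappa^{1/2}d^{3/4})$ queries for sampling and $\tO(\kappa^{1/2}d^{5/4}/\epsilon)$ for the normalizing constant, using either evaluation queries alone or gradient queries alone.
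\end{abstract}

\section{Introduction}

Drawing samples from a log-concave density and computing its total mass are basic tasks in statistics and statistical physics. The usual way to speed them up on a quantum computer is to choose a classical Markov chain, import a theorem about its mixing time, and turn the chain into a quantum walk. Childs, Li, Liu, Wang, and Zhang~\cite{CLLWZ} did this for the Metropolis-adjusted Langevin algorithm (MALA).

The quantum walk, however, serves only to reflect about the state whose amplitudes are the square roots of the target density. This paper constructs that reflection directly, which removes most of the machinery from the proof.

\paragraph{Formulation}
The function $f\colon\R^d\to\R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Put
\[
\kappa=L/\mu,\qquad Z=\int_{\R^d}e^{-f(x)}\,\dd x,\qquad \rho=e^{-f}/Z .
\]
An algorithm accesses $f$ through the evaluation oracle or the gradient oracle,
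\[
O_f\ket{x,y}=\ket{x,y+f(x)},\qquad O_{\nabla f}\ket{x,z}=\ket{x,z+\nabla f(x)} .
\]
We keep the conventions of~\cite[Appendices B and C]{CLLWZ}. The minimum of $f$ is known, and is normalized so that $f(0)=0$ and $\nabla f(0)=0$. A \emph{warm start} is a supply of copies of the state with wave function $\sqrt{\rho_{\rm w}}$, where the density $\rho_{\rm w}$ satisfies $\rho_{\rm w}\le\beta\rho$ for a constant $\beta$.\footnote{This is the definition of warmness to which Theorem 1.1 of~\cite{CLLWZ} refers. Our cost is linear in $\beta$. Appendix C.2.3 of~\cite{CLLWZ} also states a logarithmic dependence on a growing $\beta$; we do not address that further statement.} Wasserstein error is measured in units of $\mu^{-1/2}$. This factor appears in the step sizes of~\cite{CLLWZ} and is suppressed in its query counts. Throughout, $\epsilon\in(0,1)$.

\paragraph{Contributions}
We prove the following two theorems.

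\begin{theorem}[Log-concave sampling]\label{thm:sampling}
A quantum algorithm can produce a sample whose law $\widetilde\rho$ satisfies
\begin{enumerate}[label=(\alph*),nosep]
\item $\sqrt\mu\,W_2(\widetilde\rho,\rho)\le\epsilon$, with $\tO(\kappa d^{1/3}\epsilon^{-2/3})$ queries to either oracle;
\item $\|\widetilde\rho-\rho\|_{\rm TV}\le\epsilon$, with $\tO(\kappa^{1/2}d^{3/4})$ queries to either oracle;
\item $\|\widetilde\rho-\rho\|_{\rm TV}\le\epsilon$, with $\tO(\kappa^{1/2}d^{1/4})$ gradient queries, given a warm start.
\end{enumerate}
\end{theorem}

\begin{theorem}[Normalizing constant estimation]\label{thm:Z}
With $\tO(\kappa^{1/2}d^{5/4}/\epsilon)$ queries to either oracle, a quantum algorithm can compute $\widetilde Z$ such that $|\widetilde Z-Z|\le\epsilon Z$ with probability at least $3/4$. This task requires $\epsilon^{-1+o(1)}$ queries, in the sense of Theorem~\ref{thm:lower}.
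\end{theorem}

Table~\ref{tab:compare} shows that these imply every part of Theorems 1.1 and 1.2 of~\cite{CLLWZ}. Appendix~\ref{app:related} discusses related work and the sources of the ideas used here.

\begin{table}[ht]
\caption{Query complexities, up to logarithmic factors.}\label{tab:compare}
\centering\small
\begin{tabular}{llll}
\toprule
Task & Oracle & Childs et al.~\cite{CLLWZ} & This paper\\
\midrule
Sampling, $W_2$ & evaluation & $\kappa^{7/6}d^{1/6}\epsilon^{-1/3}+\kappa d^{1/3}\epsilon^{-2/3}$ & $\kappa d^{1/3}\epsilon^{-2/3}$\\
Sampling, TV & gradient & $\kappa^{1/2}d$ & $\kappa^{1/2}d^{3/4}$\\
Sampling, TV, warm start & gradient & $\kappa^{1/2}d^{1/4}$ & $\kappa^{1/2}d^{1/4}$\\
Estimating $Z$ & evaluation & $(\kappa^{7/6}d^{7/6}+\kappa d^{4/3})/\epsilon$ & $\kappa^{1/2}d^{5/4}/\epsilon$\\
Estimating $Z$ & gradient & $\kappa^{1/2}d^{3/2}/\epsilon$ & $\kappa^{1/2}d^{5/4}/\epsilon$\\
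Lower bound, dimension $k$ & evaluation & $\epsilon^{-1/(1+4/k)}$ & $\epsilon^{-1/(1+2/k)}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Techniques}
The proof has three ingredients.
\begin{itemize}[leftmargin=*]
\item \emph{A bounded annihilator.} The operator $A=\nabla+\frac12\nabla f$ annihilates $\sqrt\rho$, but it is unbounded. A one-query change of variables turns $A$, up to a bounded term, into the lowering operator of the harmonic oscillator. That operator can be normalized without queries. This construction replaces the two MALA mixing theorems~\cite{LST20,WSC}, the continuous-space quantum walk, and the effective spectral gap argument of~\cite{CLLWZ}.
\item \emph{One overlap estimate.} The identity that gives the gap also shows that consecutive annealing states have constant overlap. This overlap controls both the cost of annealing and the variance of the estimator for $Z$. One estimator then gives both upper bounds for $Z$, without multilevel Monte Carlo or nondestructive mean estimation.
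\item \emph{A case split for $W_2$.} When $\kappa>d$, part (a) of Theorem~\ref{thm:sampling} follows from part (b). When $\kappa\le d$, the randomized midpoint method can be analyzed by a single recursion, which we prove in full.
\end{itemize}
The results we quote are three general-purpose quantum subroutines (Facts~\ref{f:svt}--\ref{f:mean}), the query complexity of parity, a textbook self-adjointness criterion, and the stationary law of the Langevin diffusion.

\paragraph{Open questions}
Like the two theorems they reprove, our results count queries to exact oracles. What is the gate cost of the reflection at finite precision? Is the factor $d^{1/4}$ in its query cost necessary?

\section{Preliminaries}

\paragraph{Quantum computation}
A register holding a point of $\R^n$ has state space $L^2(\R^n)$. For a density $\pi$, the state $\ket\pi$ is the function $\sqrt\pi$, and measuring it gives a sample from $\pi$. Operations that do not depend on $f$ are free. In particular, we may rescale $x$, which preserves $\kappa$ and $\sqrt\mu\,W_2$ and multiplies $Z$ by a known factor. Inverse and controlled queries cost $O(1)$ queries.\footnote{Conjugating an oracle by a sign change or a dilation of the answer register negates or halves the answer. For a controlled query, add half the answer, and then add or subtract the other half according to the control.}

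A \emph{$q$-query block-encoding} of an operator $T$ is a factorization $T=V_2^\dagger UV_1$, where $U$ is a unitary circuit with $q$ queries and $V_1,V_2$ are isometries independent of $f$. A contraction independent of $f$ has a $0$-query block-encoding. The product or the average of two operators with $O(1)$-query block-encodings again has one. A \emph{reflection about} a unit vector $\psi$ is a controlled application of $2\psi\psi^\dagger-I$.

The following subroutines are built from products of two reflections and work in any Hilbert space. In each, $0<\delta<1/2$.

\begin{fact}[Singular value thresholding~\cite{GSLW}]\label{f:svt}
Let $T$ have a $q$-query block-encoding. Suppose that $T\psi_0=0$ for a unit vector $\psi_0$, and that $\|T\psi\|\ge\Delta\|\psi\|$ for all $\psi\perp\psi_0$. Then one can reflect about $\psi_0$ with error $\delta$ using $O(q\Delta^{-1}\log(1/\delta))$ queries.
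\end{fact}

\begin{fact}[Fixed-point amplification~\cite{YLC}]\label{f:amp}
If unit vectors satisfy $|\ip\psi{\psi'}|\ge1/2$, then $O(\log(1/\delta))$ reflections about $\psi$ and $\psi'$ transform $\psi$ into $\psi'$, up to a global phase and error $\delta$.
\end{fact}

\begin{fact}[Mean estimation~{\cite[Lemmas 1 and 4, Theorem 6]{Mon}}]\label{f:mean}
Let $g\ge0$ be a known function with $\E_\pi g^2\le2(\E_\pi g)^2$, and let $0<\eta<1/2$. One can estimate $\E_\pi g$ to relative error $\eta$, with failure probability $\delta$, from $\ell$ copies of $\ket\pi$ and $\ell/\eta$ reflections about $\ket\pi$, where $\ell=\operatorname{polylog}(1/(\eta\delta))$.
\end{fact}

Errors in a quantum circuit add, and the costs in Facts~\ref{f:svt} and~\ref{f:amp} are logarithmic in $1/\delta$. We call these two subroutines $\operatorname{poly}(\kappa d/\epsilon)$ times. We may therefore analyze them as if they were exact, at the price of logarithmic factors and a total error of $\epsilon/100$.

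\paragraph{Notation}
The symbol $\tO$ hides powers of $\log(2\kappa d/\epsilon)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for $L^2$ and operator norms. For a random vector, $\|X\|=(\E|X|^2)^{1/2}$. The distance $W_2$ between two laws is the infimum of $\|X-Y\|$ over their couplings. An operator on scalar functions acts on vector-valued functions componentwise.

Integration by parts gives $\E_\rho\ip x{\nabla f}=d$ and $\E_\rho|x|^2\ip x{\nabla f}=(d+2)\E_\rho|x|^2$. Since $\ip x{\nabla f(x)}\ge\mu|x|^2$,
\begin{equation}\label{eq:moments}
\E_\rho|x|^2\le d/\mu,\qquad \E_\rho|x|^4\le3d^2/\mu^2 .
\end{equation}

\section{Quantum Algorithms for Sampling}

This section describes the samplers and states the lemmas behind them. The two classical lemmas are proved in Appendix~\ref{app:tools}. The two quantum lemmas and Theorem~\ref{thm:sampling} are proved in Appendix~\ref{app:sampling}.

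\paragraph{Evaluation queries and the midpoint method}
By Jordan's gradient algorithm~\cite{Jor}, it is enough to design algorithms for the gradient oracle.

\begin{lemma}\label{lem:jordan}
For every $\delta>0$, an algorithm with a fixed initial state and $q$ gradient queries can be simulated with $2q$ evaluation queries, to within $\delta$ in total variation for all admissible $f$.
\end{lemma}

For $\kappa\le d$, the Wasserstein bound comes from a variant of the randomized midpoint method of Shen and Lee~\cite{SL}.

\begin{lemma}\label{lem:rmm}
If $\kappa\le d$, then $\tO(\kappa d^{1/3}\epsilon^{-2/3})$ gradient queries suffice to sample from a law $\nu$ with $\sqrt\mu\,W_2(\nu,\rho)\le\epsilon$.
\end{lemma}

\paragraph{Reflecting about the target state}
The remaining upper bounds all come from the next lemma.

\begin{lemma}[Main lemma]\label{lem:reflect}
One can reflect about $\ket\rho$ with error $\delta$ using $O(\kappa^{1/2}d^{1/4}\log(1/\delta))$ gradient queries.
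\end{lemma}

The exponent $1/4$ arises as follows. We compare $\nabla f(x)$ with $\nabla f(x-\xi)$ for a standard Gaussian vector $\xi$. The difference has root mean square at most $L\sqrt d$, so we choose the scale at which $L=d^{-1/2}$. At that scale the gap of $A$, which is at least $\sqrt\mu=\kappa^{-1/2}d^{-1/4}$, survives normalization up to a constant factor.

\paragraph{Annealing}
Rescale so that $\mu=1$. Put $\lambda_i=(1+d^{-1/2})^{M-i}$ for $1\le i\le M$, where $M=\tO(\sqrt d)$ is the least integer for which $\lambda_1\ge2\kappa d/\epsilon$. Define
\begin{equation}\label{eq:schedule}
f_0=\tfrac12\lambda_1|x|^2,\qquad f_i=f+\tfrac12(\lambda_i-1)|x|^2\quad(1\le i\le M),
\end{equation}
and let $Z_i=\int e^{-f_i}$ and $\rho_i=e^{-f_i}/Z_i$. Then $\rho_0$ is a known Gaussian and $\rho_M=\rho$. Each $f_i$ has condition number at most $\kappa$, and its gradient costs at most one query, so Lemma~\ref{lem:reflect} applies to it.

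\begin{lemma}\label{lem:overlap}
For $0\le i<M$, we have $\langle\rho_i|\rho_{i+1}\rangle^2\ge3/4$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Preparing $\ket{\rho_j}$}\label{alg:prepare}
Prepare the Gaussian state $\ket{\rho_0}$\;
\For{$i=0,\dots,j-1$}{
Transform $\ket{\rho_i}$ into $\ket{\rho_{i+1}}$ by Fact~\ref{f:amp}, using the reflections of Lemma~\ref{lem:reflect}\;}
\end{algorithm}

\section{Quantum Algorithm for the Normalizing Constant}

We use Huber's paired product estimator~\cite{Hub} along the schedule~\eqref{eq:schedule}. For $1\le i<M$, let
\[
g_i=e^{(f_i-f_{i+1})/2}=e^{(\lambda_i-\lambda_{i+1})|x|^2/4}.
\]
This function requires no queries, and $Z_{i+1}/Z_i=\E_{\rho_i}[g_i]/\E_{\rho_{i+1}}[1/g_i]$. Both random variables have relative second moment exactly $\langle\rho_i|\rho_{i+1}\rangle^{-2}$, which Lemma~\ref{lem:overlap} already bounds. Fact~\ref{f:mean} consumes so few copies of each state that we can prepare all of them from scratch. Appendix~\ref{app:Z} gives the details.

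\begin{algorithm}[ht]
\caption{Estimating $Z$}\label{alg:Z}
\For{$i=1,\dots,M-1$}{
Compute estimates $p_i$ of $\E_{\rho_i}[g_i]$ and $q_i$ of $\E_{\rho_{i+1}}[1/g_i]$ by Fact~\ref{f:mean}, with $\eta=\epsilon/(16M)$ and $\delta=1/(20M)$, taking copies from Algorithm~\ref{alg:prepare} and reflections from Lemma~\ref{lem:reflect}\;}
\Return $\widetilde Z=(2\pi/\lambda_1)^{d/2}\prod_i p_i/q_i$\;
\end{algorithm}

\section{Quantum Lower Bound}

\begin{theorem}\label{thm:lower}
Fix the dimension $k$, and let $\mu=1/2$ and $L=3/2$. Estimating $Z$ to relative error $\epsilon$ with probability $2/3$ takes $\Omega(\epsilon^{-1/(1+2/k)})$ queries, even when both oracles are available.
\end{theorem}

As in~\cite{GLL,CLLWZ}, the proof hides a bit string in small bumps. We add the bumps to $e^{-f}$ rather than to $f$. Then $Z$ is an affine function of the Hamming weight, and an accurate estimate reveals the parity of the string. See Appendix~\ref{app:lower}.

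\appendix

\section{Related Work}\label{app:related}

\subsection{Classical methods}
Pairing $x$ with a Gaussian perturbation of itself is the idea behind the proximal sampler of Lee, Shen, and Tian~\cite{LST21}. Fan, Yuan, and Chen~\cite{FYC} showed that the variance can be as large as about $1/(L\sqrt d)$, which is the scale used here. Chen, Chewi, Lu, and Zhang~\cite{CCLZ} absorb the gradient at a nearby point into a harmonic motion and treat the remaining gradient difference separately. Identity~\eqref{eq:intertwine} makes a similar split at the level of operators.

By a hypocoercivity analysis, \cite{CCLZ} reaches $\tO(\kappa^{1/2}d^{1/4})$ queries from a warm start classically; see also~\cite{YGC}. For $\kappa\le2$ and constant error, \cite{OAI} reports $d^{o(1)}$ classical queries. We therefore do not claim that our sampling rates are the best known. These samplers do not provide the reflection needed for Theorem~\ref{thm:Z}.

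Combining duality with Bochner's identity is the classical $L^2$ method of H\"ormander. Our gap estimate is a relative of the inequalities that bound a variance by a negative Sobolev norm of the gradient, as in~\cite{BK,CLW}. Appendix~\ref{app:rmm} uses the contraction of Cheng et al.~\cite{CCBJ} and the bias--variance argument of Shen and Lee~\cite{SL}; see~\cite{YKD} for another analysis. What we add there is the shortcut available when $\kappa\le d$. The annealing schedule is essentially that of~\cite{GLL,CLLWZ}.

\subsection{Quantum methods}
The closest earlier work is by Leng, Ding, Chen, and Lin~\cite{LDCL}. The idea of isolating $\ket\rho$ as the kernel of $A$ by singular value thresholding is theirs. They block-encode a discretization of $A$ itself, which in the present setting gives $\tO(\sqrt{\kappa d})$ queries from a warm start. Liu, Wang, and Ji~\cite{LWJ} obtain the same rate, in a local query model, by quantizing the coordinate Gibbs sampler. Both exceed the warm-start bound of~\cite{CLLWZ} by a factor $d^{1/4}$. The normalization of $A$ in Appendix~\ref{app:reflect} removes this factor and is, to our knowledge, new.

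Annealing by reflections follows Wocjan and Abeyesinghe~\cite{WA}. Arunachalam et al.~\cite{AHNTW} used the paired product estimator in a quantum algorithm for discrete partition functions. Reducing counting to integration by bump functions is standard; for the quantum case see~\cite{Nov}.

\section{Classical Tools}\label{app:tools}

\subsection{The randomized midpoint method}\label{app:rmm}

\begin{proof}[Proof of Lemma~\ref{lem:rmm}]
Rescale so that $L=1$, and hence $\mu\ge1/d$. The underdamped Langevin diffusion $w_t=(x_t,v_t)$, driven by a Brownian motion $\omega_t$, is
\[
\dd x_t=v_t\,\dd t,\qquad \dd v_t=-2v_t\,\dd t-\nabla f(x_t)\,\dd t+2\,\dd\omega_t .
\]
The law $\rho\otimes\mathcal N(0,I)$ is stationary for it (see~\cite{CCBJ}). Let $w^*_t$ be a stationary solution driven by the same noise. In this proof, pairs carry the norm $|(x,v)|^2=|x|^2+|x+v|^2$ and its inner product.

Put $p=x_t-x_t^*$, $q=p+v_t-v^*_t$, and $g=\nabla f(x_t)-\nabla f(x_t^*)$. Then $\dot p=q-p$ and $\dot q=p-q-g$. The map $2x-\nabla f(x)$ is $(2-\mu)$-Lipschitz, so
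\begin{equation}\label{eq:contract}
\frac{\dd}{\dd t}\bigl(|p|^2+|q|^2\bigr)=-2|p|^2-2|q|^2+2\ip{2p-g}q\le-\mu\bigl(|p|^2+|q|^2\bigr).
\end{equation}

\emph{The update.} Let $w_0$ be the current iterate and $h\le1$ the step size. Let $\bar w_t=(\bar x_t,\bar v_t)$ solve the same equation from $w_0$, with the force frozen at $\nabla f(x_0)$. Given $w_0$, this is an explicit Gaussian process. With $G_tu=(\frac12(1-e^{-2t})u,\,e^{-2t}u)$, variation of constants gives
\begin{equation}\label{eq:duhamel}
w_t=\bar w_t-\int_0^tG_{t-s}\bigl(\nabla f(x_s)-\nabla f(x_0)\bigr)\,\dd s .
\end{equation}
The algorithm draws an independent uniform $s\in[0,h]$ and, using two gradients, moves to
\[
w^+=\bar w_h-h\,G_{h-s}\bigl(\nabla f(\bar x_s)-\nabla f(x_0)\bigr).
\]

\emph{The error.} Let $\Delta=\|w_0-w_0^*\|$ and $V=\sqrt d+2\Delta$. By~\eqref{eq:contract}, $\|v_t\|\le V$. For $t\le h$ it follows that $\|x_t-x_0\|\le hV$. The position component of $G_tu$ has length at most $t|u|$, so~\eqref{eq:duhamel} gives $\|x_t-\bar x_t\|\le h^3V$. Thus $r=w^+-w_h$ satisfies
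\[
\|r\|=O(h^2V),\qquad
\|\E_sr\|=\Bigl\|\int_0^hG_{h-t}\bigl(\nabla f(x_t)-\nabla f(\bar x_t)\bigr)\,\dd t\Bigr\|=O(h^4V).
\]
The vector $w_h-w_h^*$ does not depend on $s$, and $\Delta\le V$. Hence, for an absolute constant $C\ge1$,
\[
\|w^+-w_h^*\|^2\le e^{-\mu h}\Delta^2+2\Delta\|\E_sr\|+\|r\|^2\le(1-\mu h/2)\Delta^2+Ch^4(d+\Delta^2).
\]
Choose $h^3=\epsilon^2/(32Cd)$. Since $1/d\le\mu$, the right side is at most $(1-\mu h/4)\Delta^2+h\epsilon^2/32$.

Start at the origin, where $\Delta^2\le3\kappa d$ by~\eqref{eq:moments}. After $n$ steps the squared error is at most $3\kappa d\,e^{-\mu hn/4}+\kappa\epsilon^2/8$. For $n=\lceil4\kappa h^{-1}\log(24d/\epsilon^2)\rceil$, the law of the position therefore has $\sqrt\mu\,W_2$-distance at most $\epsilon/2$ from $\rho$.

Finally, one query to $O_{\nabla f}$ on narrow wave packets returns a classical gradient to any prescribed accuracy. The $n$ updates are Lipschitz, so this adds at most $\epsilon/2$ to the error when the packets are narrow enough.
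\end{proof}

\subsection{Bochner's identity}

Let $A_j=\partial_j+\frac12\partial_jf$ and $A\psi=(A_j\psi)_{j=1}^d$. Thus $A\psi=e^{-f/2}\nabla(e^{f/2}\psi)$, which vanishes exactly for multiples of $\sqrt\rho$. Let
\[
H=\sum_jA_j^\dagger A_j=-\sum_j\partial_j^2+\tfrac14|\nabla f|^2-\tfrac12\operatorname{tr}\nabla^2f .
\]
Call $\psi$ \emph{regular} if it is locally Lipschitz and $\psi,A\psi\in L^2$. Write $\psi^\perp$ for the component of $\psi$ orthogonal to $\sqrt\rho$. The following facts are standard, and we include their proof.

\begin{lemma}\label{lem:bochner}
For $\phi\in C_c^\infty(\R^d)$ and regular $\psi$,
\begin{gather}
\sum_j\|AA_j\phi\|^2+\mu\|A\phi\|^2\le\|H\phi\|^2,\label{eq:bochner}\\
\|\psi^\perp\|\le\sup_{\phi\in C_c^\infty,\ \|H\phi\|\le1}|\ip{A\phi}{A\psi}|\le\mu^{-1/2}\|A\psi\|.\label{eq:dual}
\end{gather}
\end{lemma}

\begin{proof}
For smooth $f$ we have $[A_i,A_j]=0$ and $[A_i,A_j^\dagger]=\partial_i\partial_jf$. Therefore
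\[
\|H\phi\|^2=\sum_{i,j}\ip{A_i\phi}{A_iA_j^\dagger A_j\phi}=\sum_{i,j}\|A_iA_j\phi\|^2+\ip{A\phi}{(\nabla^2f)A\phi},
\]
which gives~\eqref{eq:bochner}. For general $f$, mollify: the first two derivatives converge boundedly almost everywhere on the support of $\phi$.

The potential in $H$ is locally bounded and bounded below. Such a Schr\"odinger operator is essentially self-adjoint on $C_c^\infty$~\cite[Theorem X.28]{RS}. So if $u\perp HC_c^\infty$, there are $u_n\in C_c^\infty$ with $u_n\to u$ and $Hu_n\to0$. Then $\|Au_n\|^2=\ip{u_n}{Hu_n}\to0$, so $Au=0$ and $u$ is a multiple of $\sqrt\rho$. Hence $\psi^\perp$ lies in the closure of $HC_c^\infty$. Since $\ip{H\phi}\psi=\ip{A\phi}{A\psi}$, this proves the first inequality in~\eqref{eq:dual}. The second follows from~\eqref{eq:bochner}.
\end{proof}

\subsection{Consecutive annealing states overlap}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
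Let $\lambda=\lambda_{i+1}$. Both $f_i$ and $f_{i+1}$ are $\lambda$-strongly convex, and
$|\nabla f_{i+1}(x)-\nabla f_i(x)|\le\lambda|x|/\sqrt d$.
For $i\ge1$ this is an equality. For $i=0$ the left side is $|\nabla f(x)-x|\le\kappa|x|$, and $\kappa\le\lambda_1/\sqrt d$.

Apply~\eqref{eq:dual} for the potential $f_{i+1}$ to $\psi=\sqrt{\rho_i}$. Here $A\psi=\frac12(\nabla f_{i+1}-\nabla f_i)\psi$, so by~\eqref{eq:moments},
\[
1-\langle\rho_i|\rho_{i+1}\rangle^2=\|\psi^\perp\|^2\le\frac1\lambda\cdot\frac{\lambda^2}{4d}\,\E_{\rho_i}|x|^2\le\frac14 .\qedhere
\]
\end{proof}

\section{Quantum Algorithms for Sampling: Details}\label{app:sampling}

\subsection{Gradients from evaluations}

\begin{proof}[Proof of Lemma~\ref{lem:jordan}]
Defer all measurements to the end. In the Fourier basis of their answer registers, $O_{\nabla f}$ multiplies by $e^{-i\ip p{\nabla f(x)}}$ and $O_f$ multiplies by $e^{-i\tau f(x)}$. Prepare the $\tau$ register in a state supported on $[T,T+1]$. Apply $O_f^\dagger$, shift $x$ by $p/\tau$, apply $O_f$, and shift back. This multiplies by $e^{-i\tau(f(x+p/\tau)-f(x))}$, and
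\[
\bigl|\tau\bigl(f(x+p/\tau)-f(x)\bigr)-\ip p{\nabla f(x)}\bigr|\le L|p|^2/T .
\]
On a state $\Psi$, the error in simulating $O_{\nabla f}$ is thus at most $\|\min(2,L|p|^2/T)\Psi\|$. As $T\to\infty$, this tends to zero uniformly on compact sets of states.

The admissible gradients $\nabla f$ form a compact set under locally uniform convergence, by the Arzel\`a--Ascoli theorem. The state of the original algorithm before each query depends continuously on $\nabla f$, by dominated convergence. These states therefore form a compact set, and a single $T$ makes each of the $q$ errors at most $\delta/(2q)$ for every $f$.
\end{proof}

\subsection{The reflection}\label{app:reflect}

\begin{proof}[Proof of Lemma~\ref{lem:reflect}]
Rescale so that $L=d^{-1/2}$. Then $\mu=1/(\kappa\sqrt d)\le1$.

\emph{Step 1: the operator.}
Let $\gamma(\xi)=(2\pi)^{-d/4}e^{-|\xi|^2/4}$. On $\R^{2d}$, change variables from $(x,\xi)$ to
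\[
y=x-\xi,\qquad z=\xi+\nabla f(y).
\]
This is a composition of two shears, so it acts unitarily on $L^2(\R^{2d})$, and it costs one query. Define the following functions of $(y,z)$:
\[
J\psi=\psi(x)\gamma(\xi),\qquad D\psi=\tfrac12\bigl(\nabla f(x)-\nabla f(y)\bigr)\psi(x)\gamma(\xi).
\]
Then $J$ is an isometry. Also $\|D\|\le\frac12$, because $|\nabla f(x)-\nabla f(y)|\le|\xi|/\sqrt d$ and $\int|\xi|^2\gamma^2=d$.

Let $a=\nabla_z+z/2$. For fixed $y$, both $x$ and $\xi$ are translates of $z$. Thus
\[
aJ\psi=\bigl(\nabla\psi(x)+\tfrac12(z-\xi)\psi(x)\bigr)\gamma(\xi).
\]
Since $z-\xi=\nabla f(y)$, every regular $\psi$ satisfies
\begin{equation}\label{eq:intertwine}
JA\psi=aJ\psi+D\psi .
\end{equation}

The number operator $N=\sum_ja_j^\dagger a_j$ equals $n$ on Hermite functions of total degree $n$ in $z$, and each $a_j$ lowers the degree by one. Put $K=(1+N)^{-1/2}$. Whenever $\Psi,a\Psi\in L^2$, expansion in Hermite functions gives
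\begin{equation}\label{eq:osc}
\|Ka\Psi\|\le\|\Psi\|,\qquad \|K^{-1}\Psi\|^2=\|\Psi\|^2+\|a\Psi\|^2 .
\end{equation}
So $K$ and $Ka$ are contractions, and neither depends on $f$. Define the bounded operator
\[
B=(Ka)J+KD .
\]
By~\eqref{eq:intertwine}, $B\psi=KJA\psi$ for regular $\psi$. In particular, $B\sqrt\rho=0$.

\emph{Step 2: the gap.}
Let $\phi\in C_c^\infty$. Apply~\eqref{eq:osc} and~\eqref{eq:intertwine} to each regular function $A_j\phi$, and then use~\eqref{eq:bochner} and $\mu\le1$:
\begin{align*}
\|K^{-1}JA\phi\|^2&=\|A\phi\|^2+\sum_j\|(JA-D)A_j\phi\|^2\\
&\le\tfrac32\|A\phi\|^2+2\sum_j\|AA_j\phi\|^2\ \le\ \frac2\mu\|H\phi\|^2 .
\end{align*}
For regular $\psi$, the Cauchy--Schwarz inequality now gives
\[
|\ip{A\phi}{A\psi}|=|\ip{K^{-1}JA\phi}{KJA\psi}|\le\sqrt{2/\mu}\,\|H\phi\|\,\|B\psi\| .
\]
By~\eqref{eq:dual}, $\|B\psi\|\ge\sqrt{\mu/2}\,\|\psi^\perp\|$. This extends to all $\psi\in L^2$ by continuity.

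\emph{Step 3: the block-encoding.}
The isometry $J$ costs one query: append $\gamma$ and change variables.

For $D$, write $g=\nabla f(x)-\nabla f(x-\xi)$ and $r=|\xi|/\sqrt d$, so that $|g|\le r$. Append a register $\xi$ in the unit vector $r\gamma(\xi)$, and a register $u$ in uniform superposition over the ball $|u|\le r$. Add $g$ to $u$. Multiply by the vector $\mathbf 1_{|u|\le2r}\,u/(2r)$; this is a contraction from scalar to $\mathbb C^d$-valued functions, independent of $f$. Subtract $g$ from $u$, and project $u$ onto its initial state. The ball is centered at $0$, so the operations on $u$ amount to multiplication by $g/(2r)$. The result is $\frac12g\,\psi(x)\gamma(\xi)$, which the change of variables turns into $D\psi$. This takes five queries.

Hence $B/2$, the average of $(Ka)J$ and $KD$, has an $O(1)$-query block-encoding. Apply Fact~\ref{f:svt} with $\Delta=\sqrt{\mu/8}=(8\kappa\sqrt d)^{-1/2}$.
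\end{proof}

\subsection{Proof of Theorem~\ref{thm:sampling}}

Let $Q=\tO(\kappa^{1/2}d^{1/4})$ denote the cost of one reflection.

\emph{Part (c).} Since $\rho\ge\rho_{\rm w}/\beta$, we have $\langle\rho_{\rm w}|\rho\rangle\ge\beta^{-1/2}$. One reflection, in a Hadamard test, measures the projector onto $\ket\rho$. Perform this measurement on $\lceil\beta\log(4/\epsilon)\rceil$ copies of $\ket{\rho_{\rm w}}$. Except with probability $\epsilon/4$, some copy is projected onto $\ket\rho$. Measure its position.

\emph{Part (b).} By Lemma~\ref{lem:overlap}, Algorithm~\ref{alg:prepare} prepares any $\ket{\rho_j}$ with $\tO(MQ)=\tO(\kappa^{1/2}d^{3/4})$ gradient queries. Take $j=M$ and measure. Lemma~\ref{lem:jordan} gives the same bound for evaluation queries.

\emph{Part (a).} Rescale so that $\mu=1$, and put $R=d/\epsilon$ and $\delta=(\epsilon/R)^2$. With $\tO(\kappa d^{1/3}\epsilon^{-2/3})$ queries to either oracle, we can sample from a law $\nu'$ that is $\delta$-close in total variation to some $\nu$ with $W_2(\nu,\rho)\le\epsilon$. For $\kappa\le d$, this follows from Lemmas~\ref{lem:rmm} and~\ref{lem:jordan}. For $\kappa>d$, take $\nu=\rho$ and use part (b), since then $\kappa^{1/2}d^{3/4}\le\kappa d^{1/4}$.

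Output the image of the sample under the nearest-point projection $\Pi$ onto the ball $|x|\le R$. This map is $1$-Lipschitz, its range has diameter $2R$, and $|x-\Pi x|\le|x|^2/R$. By~\eqref{eq:moments},
\begin{align*}
W_2(\Pi\nu',\rho)&\le W_2(\Pi\nu',\Pi\nu)+W_2(\Pi\nu,\Pi\rho)+W_2(\Pi\rho,\rho)\\
&\le2R\sqrt\delta+\epsilon+\sqrt3\,d/R\le5\epsilon .
\end{align*}
Replace $\epsilon$ by $\epsilon/5$. \qed

\section{Quantum Algorithm for the Normalizing Constant: Details}\label{app:Z}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:Z}]
Let $Y_i=\int e^{-(f_i+f_{i+1})/2}$. By the definition of $g_i$,
\[
\E_{\rho_i}g_i=\frac{Y_i}{Z_i},\qquad \E_{\rho_i}g_i^2=\frac{Z_{i+1}}{Z_i},\qquad
\E_{\rho_{i+1}}g_i^{-1}=\frac{Y_i}{Z_{i+1}},\qquad \E_{\rho_{i+1}}g_i^{-2}=\frac{Z_i}{Z_{i+1}} .
\]
The ratio of the two means is $Z_{i+1}/Z_i$. For each of the two variables, the second moment divided by the squared mean is
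$Z_iZ_{i+1}/Y_i^2=\langle\rho_i|\rho_{i+1}\rangle^{-2}\le4/3$,
so Fact~\ref{f:mean} applies.

With exact means, Algorithm~\ref{alg:Z} would return $Z\cdot Z_0/Z_1$. Since $f_0\le f_1\le f_0+\kappa|x|^2/2$,
\[
1\le Z_0/Z_1\le(1+\kappa/\lambda_1)^{d/2}\le e^{\epsilon/4}.
\]
There are fewer than $2M$ estimates, so with probability at least $9/10$ all have relative error at most $\epsilon/(16M)$. In that case
\[
|\log(\widetilde Z/Z)|\le\frac\epsilon4+2M\cdot\frac\epsilon{8M}=\frac\epsilon2,
\]
and hence $|\widetilde Z-Z|\le\epsilon Z$.

Each estimate uses $\tO(1)$ copies at cost $\tO(MQ)$ each, and $\tO(M/\epsilon)$ reflections at cost $Q$ each. The total is $\tO(M^2Q/\epsilon)=\tO(\kappa^{1/2}d^{5/4}/\epsilon)$ gradient queries. Lemma~\ref{lem:jordan} with $\delta=1/100$ converts these to evaluation queries. After all implementation errors, the success probability is still above $3/4$.
\end{proof}

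\section{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants here may depend on $k$. Fix a smooth $\varphi\ge0$ with compact support in $(0,1)^k$ and integral $1$. Divide $[1,2]^k$ into $n=m^k$ cubes of side $1/m$, with lower corners $c_1,\dots,c_n$. For $b\in\{0,1\}^n$, define $f_b$ by
\[
e^{-f_b(x)}=e^{-|x|^2/2}+u_b(x),\qquad u_b(x)=\frac\theta{m^2}\sum_{j=1}^nb_j\,\varphi\bigl(m(x-c_j)\bigr).
\]
The function $u_b$ is supported in $[1,2]^k$, and its derivatives of order at most two are $O(\theta)$, uniformly in $m$ and $b$. So for a small constant $\theta>0$, the Hessian of
\[
f_b(x)-|x|^2/2=-\log\bigl(1+e^{|x|^2/2}u_b(x)\bigr)
\]
has norm at most $1/2$. Thus $f_b$ is $\frac12$-strongly convex and $\frac32$-smooth, with minimum $f_b(0)=0$. Its value and gradient at $x$ depend on at most one bit of $b$, whose index is determined by $x$. Either oracle can therefore be simulated with two queries to $b$.

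The normalizing constant of $f_b$ is
\[
Z_b=(2\pi)^{k/2}+\theta m^{-k-2}\sum_jb_j\le(2\pi)^{k/2}+\theta .
\]
For small $\epsilon$, take the largest $m$ with $2\epsilon\bigl((2\pi)^{k/2}+\theta\bigr)<\theta m^{-k-2}$, so that $m=\Theta(\epsilon^{-1/(k+2)})$. An estimate of $Z_b$ with relative error $\epsilon$ then determines $\sum_jb_j$, and hence the parity of $b$. Computing the parity of $n$ bits with probability $2/3$ takes at least $n/2$ quantum queries~\cite{BBCMW}. The estimator must therefore make at least $n/4=\Omega(\epsilon^{-k/(k+2)})$ queries.
\end{proof}

\end{document}
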